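\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Second-Order Accuracy of the Bootstrap for Quadratic Forms of Sample Averages with Increasing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the accuracy of the weighted bootstrap for $\|n^{-1/2}\sum_{i=1}^n Z_i\|^2$, where the $Z_i$ are independent centered vectors in $\R^d$. Pouzo (2015) proved consistency for $d=o(n^{1/4})$. For $d\ge13$, a well-conditioned covariance and coordinates with bounded fourth moments, we show that bootstrap critical values have level error $O(d/n)$. This is the square of the best rate at which the distribution function can be estimated. The data may be discrete, skewed and heterogeneous. For i.i.d.\ data with $d\to\infty$ and $d/n\to0$, a uniform integrability condition also gives the leading term of the error. It is proportional to $E\omega^4-1$, where $\omega$ is the weight, so it vanishes only for Rademacher weights. The results extend to Efron's bootstrap and to general spectra.
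\end{abstract}

\section{Introduction}

The bootstrap of \citet{Efron} and its weighted variants are mostly used to compute critical values. Consistency says that the resulting tests have the right level in the limit. It does not say how large the error is, or which weights make it small. In this paper we answer both questions for the quadratic form
\[
Q_n=\Big\|\frac1{\sqrt n}\sum_{i=1}^n Z_i\Big\|^2
\qquad\text{and its bootstrap version}\qquad
Q_n^*=\Big\|\frac1{\sqrt n}\sum_{i=1}^n \omega_iZ_i\Big\|^2 .
\]
Here $Z_1,\dots,Z_n$ are independent centered vectors whose dimension $d$ may grow with $n$, and the $\omega_i$ are bootstrap weights. \citet[Theorem 3.1]{Pouzo} showed that the Kolmogorov distance between the law of $Q_n$ and the conditional law of $Q_n^*$ vanishes in probability, under conditions that include $d^4/n\to0$.

Our results are stated in terms of a fourth moment ratio $\beta_n$, which is of order $d/n$ in the standard case. Let $t_n^*(\alpha)$ be the bootstrap $\alpha$-quantile. We prove that
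\begin{equation}\label{eq:i1}
|P(Q_n\le t_n^*(\alpha))-\alpha|\le C\beta_n ,
\end{equation}
with $C$ free of $n$ and $d$. For i.i.d.\ data with a diffuse spectrum we prove that
\begin{equation}\label{eq:i2}
P(Q_n\le t_n^*(\alpha))=\alpha+\frac{E\omega_1^4-1}{4}\,z_\alpha\Phi'(z_\alpha)\,\beta_n+o(\beta_n),\qquad z_\alpha=\Phi^{-1}(\alpha).
\end{equation}
Hence \eqref{eq:i1} is sharp. The expansion also answers, in this regime, the question about refinements and the choice of weights that closes Pouzo's paper. Neither result requires Cram\'er's condition.

The main obstacle is that $t_n^*(\alpha)$ depends on the same data as $Q_n$, and its fluctuations can be of order $\sqrt{\beta_n}$ standard deviations. We move its linear part into the statistic. We bound the rest by three terms, each of which ignores a block of the sample, and use that block to prove anti-concentration. For \eqref{eq:i2} we also derive an expansion for quadratic forms whose remainder is $o(\beta_n)$ even for lattice data.

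Several papers study the bootstrap for Euclidean norms in growing dimension, among them \citet{SZ} and \citet{Zh20}. \citet{FK} obtain consistency on centered balls up to $d=o(n)$, under suitable moment conditions, from a Gaussian approximation with error $n^{-1/8}+(d/n)^{1/6}$; see also \citet{XZW}. In fixed dimension the Gaussian approximation to $Q_n$ has error $O(1/n)$, by \citet{BG97} for $d\ge9$ and \citet{GZ} for $d\ge5$. \citet{BG99} treat degenerate $U$-statistics. For ellipsoids with arbitrary centers the sharp order in $n$ is $n^{-1/2}$ \citep{Zh26}.

The closest work is \citet[Theorem 2.1]{NSSU}. They prove that the Gaussian approximation to $Q_n$, with \emph{known} covariance, has error $O(\beta_n)$ in every dimension, and that this order is optimal. Their spectral condition is weaker than ours. Their theorem concerns a nonrandom radius. Applied conditionally on the data and combined with a Gaussian comparison, it gives the rate $\sqrt{\beta_n}$ for the bootstrap distribution function, and so for the level. We show that this rate cannot be improved for the distribution function, while \eqref{eq:i1} squares it for the level. In fixed dimension, second-order accuracy is classical under Cram\'er's condition and higher moments \citep{Hall}. \citet{Koike} studies it for high-dimensional maxima. \citet{DF} recommend Rademacher weights in regression.

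\medskip
\textbf{Organization of the Paper.} Section \ref{sec:pre} gives the assumptions and Section \ref{sec:main} the results. Sections \ref{sec:app} and \ref{sec:num} contain an application and a numerical check. Section \ref{sec:proof} proves the main theorems, and Section \ref{sec:disc} discusses the weights. The appendices prove the supporting results.

\medskip
\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_\infty$ for the Euclidean, Frobenius, operator and supremum norms, and $\Phi$ for the standard normal distribution function. $P^*$ and $E^*$ are conditional on the data. For a positive semidefinite $\Gamma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
\[
\Lambda(\Gamma)=\Big(\sum_{j\ge13}\lambda_j^2\Big)^{1/2}.
\]
This is the Frobenius distance from $\Gamma$ to the matrices of rank at most 12, so $\Lambda$ is 1-Lipschitz. For $G\sim N(0,\Gamma)$, $H_\Gamma$ and $g_\Gamma$ are the distribution function and characteristic function of $\|G\|^2-\tr\Gamma$. We write $x\precsim y$ for $x\le Cy$. The constant depends only on the constants, explicit or implied, in the hypotheses at hand, and never on $n$ or $d$. We call $\Gamma$ \emph{regular} if $\|\Gamma\|_F\precsim1\precsim\Lambda(\Gamma)$.

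\section{Preliminaries}\label{sec:pre}

Let $Z_1,\dots,Z_n$ be independent centered vectors in $\R^d$ with finite fourth moments. Their laws may differ and may depend on $n$. Set
\[
\Sigma_n=\frac1n\sum_{i=1}^nE[Z_iZ_i^T],\qquad \sigma_n=\|\Sigma_n\|_F>0,\qquad
\beta_n=\frac{\sum_{i=1}^nE\|Z_i\|^4}{n^2\sigma_n^2}.
\]

\begin{assumption}\label{a:data}
$\Lambda(\Sigma_n)\ge\kappa\sigma_n$ for a constant $\kappa>0$.
\end{assumption}

\subsection{Discussion of Assumption \ref{a:data}}

The variance of the Gaussian analog of $Q_n$ is $2\sigma_n^2$. The assumption says that twelve directions do not account for almost all of it. Singular and spiked covariances are allowed.

\citet{Pouzo} takes i.i.d.\ data and assumes that the eigenvalues of $\Sigma_n$ lie in a fixed interval $[c,C]$ with $c>0$. Then Assumption \ref{a:data} holds for every $d\ge13$, with $\kappa=c/(\sqrt{13}\,C)$, and $\beta_n\asymp E\|Z_1\|^4/(nd)$. If the coordinates also have bounded fourth moments, then $\beta_n\asymp d/n$, whatever their dependence.

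\subsection{The Bootstrap Weights}

\begin{assumption}\label{a:w}
Conditionally on the data, one of the following holds.

(W) The $\omega_i$ are independent, with $E^*\omega_i=0$, $E^*\omega_i^2=1$ and $E^*\omega_i^4\le C_w$.

(E) The vector $(\omega_i+1)_{i\le n}$ is multinomial with $n$ trials and equal probabilities.
\end{assumption}

Case (W) includes all the weights allowed by \citet{Pouzo}. Case (E) is Efron's bootstrap. In both cases $t_n^*(\alpha)=\inf\{t:P^*(Q_n^*\le t)\ge\alpha\}$.

\section{The Main Results}\label{sec:main}

\begin{theorem}\label{t:bound}
Suppose Assumptions \ref{a:data} and \ref{a:w} hold.

(i) There is $C=C(\kappa,C_w)$ such that
\[
E\sup_{t\in\R}|P^*(Q_n^*\le t)-P(Q_n\le t)|\le C\sqrt{\beta_n}.
\]
This also holds for $d\le12$ if Assumption \ref{a:data} is replaced by $\lambda_d(\Sigma_n)\ge\kappa\lambda_1(\Sigma_n)$.

(ii) For each $a\in(0,1/2)$ there is $C=C(\kappa,C_w,a)$ such that
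\[
\sup_{a\le\alpha\le1-a}|P(Q_n\le t_n^*(\alpha))-\alpha|\le C\beta_n .
\]
\end{theorem}

Part (i) contains Theorem 3.1 of \citet{Pouzo}, whose assumptions force $\beta_n\to0$. As noted above, under Assumption \ref{a:data} it can also be deduced from \citet{NSSU}. Our main contributions are part (ii) and the next theorem.

\begin{theorem}\label{t:exact}
For each $n$ let the $Z_i$ be i.i.d. Suppose that $\beta_n\to0$, that $\|\Sigma_n\|_{\op}/\sigma_n\to0$, and that the variables $\|Z_1\|^4/E\|Z_1\|^4$ are uniformly integrable in $n$. Let Assumption \ref{a:w} hold. In case (W), let the weights be i.i.d.\ with a fixed law and independent of the data. Then, for each $\alpha\in(0,1)$,
\[
P(Q_n\le t_n^*(\alpha))=\alpha+\frac{v_n}{4}\,z_\alpha\Phi'(z_\alpha)+o(\beta_n),
\qquad
v_n=\begin{cases}(E\omega_1^4-1)\beta_n&\text{in case (W)},\\[4pt]
3\beta_n-\dfrac{(\tr\Sigma_n)^2}{n\sigma_n^2}&\text{in case (E)}.\end{cases}
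\]
If $t_n^*(\alpha)$ is replaced by the $\alpha$-quantile of $\|G\|^2$, $G\sim N(0,\Sigma_n)$, the expansion holds with $v_n=-\Var(\|Z_1\|^2)/(n\sigma_n^2)$.
\end{theorem}

The conditions on the data hold if the eigenvalues lie in $[c,C]$, $E\|Z_1\|^{p}\precsim d^{p/2}$ for some $p>4$, $d\to\infty$ and $d/n\to0$. In case (E) we have $v_n\ge2\beta_n$. So for $\alpha\neq1/2$ the level error has exact order $\beta_n$ for \emph{every} sequence of laws covered by the theorem, unless the weights are Rademacher.

The rate in Theorem \ref{t:bound}(i) is optimal as well, among all estimators. Let $\mathcal P_d$ be the set of centered laws on $\R^d$ whose covariance eigenvalues lie in $[1,2]$ and whose coordinates satisfy $E\exp(Z_{[l]}^2/8)\le2$. On this class $\beta_n\asymp d/n$.

\begin{proposition}\label{p:lower}
There is an absolute $c>0$ such that, for all $n$ and $d$ and every estimator $\hat F$ based on $n$ i.i.d.\ observations,
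\[
\sup_{P\in\mathcal P_d}E\sup_{t\in\R}|\hat F(t)-P(Q_n\le t)|\ge c\min\{1,\sqrt{d/n}\}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\subsection{Comments and discussion}

\textbf{Heuristics.} In case (W),
\begin{align*}
Q_n&=\frac1n\sum_i\|Z_i\|^2+\frac1n\sum_{i\ne j}\ip{Z_i}{Z_j},\\
Q_n^*&=\frac1n\sum_i\|Z_i\|^2+\frac1n\sum_{i\ne j}\omega_i\omega_j\ip{Z_i}{Z_j}+\frac1n\sum_i(\omega_i^2-1)\|Z_i\|^2 .
\end{align*}
The first sum shifts the bootstrap law at random, by an amount that can have order $\sigma_n\sqrt{\beta_n}$. It shifts $Q_n$ equally, so it does not affect the level. Both off-diagonal sums have variance near $2\sigma_n^2$. The last sum has no counterpart in $Q_n$, and it adds a variance near $v_n\sigma_n^2$. This suggests the level $\Phi(z_\alpha\sqrt{1+v_n/2})$, whose first-order expansion appears in Theorem \ref{t:exact}.

\medskip
\textbf{An Expansion for Quadratic Forms.} We apply the following theorem twice, once to the bootstrap sample and once to the data. Its additive terms $b_i$ will carry the linear part of the critical value. Let $\psi(u)=u^3/(1+u)$ for $u\ge0$. This function is convex and increasing, with $\psi(2u)\le8\psi(u)$ and $\psi(u)\le u^2\min\{1,u\}$.

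\begin{theorem}\label{t:tool}
Let $(X_i,b_i)$, $i\le n$, be independent centered vectors in $\R^d\times\R$. Put $\Gamma_i=E[X_iX_i^T]$, $\Gamma=\sum_i\Gamma_i$ and $u_i=\|X_i\|^2+|b_i|$. Suppose that $\|\Gamma\|_F\le2$, $\Lambda(\Gamma)\ge\kappa$ and $\sum_iEu_i^2\le\beta$. Define
\begin{gather*}
T=\sum_{i\ne j}\ip{X_i}{X_j}+\sum_ib_i,\qquad \gamma=\sum_i\big(Eb_i^2-2\|\Gamma_i\|_F^2\big),\\
\ell=\sum_iE\psi(u_i),\qquad \epsilon=\min\{1,\|\Gamma\|_{\op}^{1/2}+\beta^{1/16}\}.
\end{gather*}
For each $\tau\in(0,1]$ there is $C_\tau$, depending only on $\tau$ and $\kappa$, such that
\[
\sup_x\Big|P(T\le x)-H_\Gamma(x)-\frac\gamma2H_\Gamma''(x)\Big|\le\tau\beta+C_\tau(\epsilon\beta+\ell).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

Since $\ell\le\beta$ and $|\gamma|\le2\beta$, the theorem gives $P(T\le x)=H_\Gamma(x)+O(\beta)$. For $b_i=\|X_i\|^2-E\|X_i\|^2$ this consequence is due to \citet{NSSU}, who also work with characteristic functions and whose spectral condition has 5 in place of 13. We need two further features: general $b_i$, and a remainder that is $o(\beta)$ when $\epsilon\to0$ and $\ell=o(\beta)$.

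\section{An application to moment restrictions}\label{sec:app}

Let $Y_1,\dots,Y_n$ be i.i.d., and let $m$ take values in $\R^d$, $d\ge13$, with $E[m(Y_1,\theta_0)]=0$. Fix a nonrandom weighting matrix $W$. For each $\theta$, compute $Q_n(\theta)$ and $t_n^*(\alpha,\theta)$ from the vectors $W^{1/2}m(Y_i,\theta)$, and form the confidence set
\[
\{\theta:Q_n(\theta)\le t_n^*(\alpha,\theta)\}.
\]
Suppose that $W$ and the covariance of $m(Y_1,\theta_0)$ have eigenvalues in $[c,C]$, and that $E\|m(Y_1,\theta_0)\|^4\precsim d^2$. By Theorem \ref{t:bound}(ii), the set covers $\theta_0$ with probability $\alpha+O(d/n)$. The weighting need not be optimal, and the outcomes and instruments may be discrete.

\section{A numerical check}\label{sec:num}

Table 3 of \citet{Pouzo} reports simulated level errors for Gaussian weights and identity covariance, maximized over $\alpha\in\{0.9,0.95,0.975,0.99\}$. Over these levels the leading term in Theorem \ref{t:exact} is largest at $\alpha=0.9$, where it is about $0.1125\,d/n$. For $d=n^{3/4}$ the two compare as follows, in percentage points.
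\begin{center}
\begin{tabular}{l|ccccc}\hline\hline
$n$&250&500&1000&2000&3000\\\hline
Simulation in \citet{Pouzo}&2.44&2.78&2.08&0.94&1.46\\
Leading term in Theorem \ref{t:exact}&2.83&2.38&2.00&1.68&1.52\\\hline\hline
\end{tabular}
\end{center}
The simulation has 5000 repetitions, so its standard error is about $0.4$. All five differences are within two standard errors.

\section{Proof of Theorems \ref{t:bound} and \ref{t:exact}}\label{sec:proof}

The two lemmas of this section are proved in Appendix \ref{app:B}. The first describes how the Gaussian law depends on its covariance.

\begin{lemma}\label{l:gauss}
Let $\Gamma$ be regular.

(a) $|g_\Gamma(t)|\precsim(1+|t|)^{-13/2}$. The first three derivatives of $H_\Gamma$ are $O(1)$, and $H_\Gamma''$ has bounded variation. If $\|\Gamma\|_F=1$ and $a\le H_\Gamma(q)\le1-a$, then $H_\Gamma'(q)\ge a^{3/2}/8$.

(b) If $\Gamma+D$ is positive semidefinite and $\|D\|_F\le\Lambda(\Gamma)/2$, then
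\[
\|H_{\Gamma+D}-H_\Gamma\|_\infty+\|H''_{\Gamma+D}-H''_\Gamma\|_\infty\precsim\|D\|_F .
\]

(c) There are real functions $L_D$, linear in the symmetric matrix $D$, and a Hilbert seminorm $J$, both depending only on $\Gamma$, such that
\[
\|L_D\|_\infty+\|L_D'\|_\infty\precsim J(D)\precsim\|D\|_F,\qquad J(xx^T)\precsim\|\Gamma\|_{\op}\|x\|^2 .
\]
For $D$ as in (b),
\[
\big\|H_{\Gamma+D}-H_\Gamma-L_D-\|D\|_F^2H_\Gamma''\big\|_\infty\precsim J(D)^2+(\|\Gamma\|_{\op}+\|D\|_F)\|D\|_F^2 .
\]
\end{lemma}

Write $\beta=\beta_n$. We may assume that $\beta$ is below a small constant, since otherwise Theorem \ref{t:bound} is trivial. Put $X_i=Z_i/\sqrt{n\sigma_n}$, $\Gamma_i=E[X_iX_i^T]$ and $\Gamma=\sum_i\Gamma_i$. Then $\|\Gamma\|_F=1$ and $\sum_iE\|X_i\|^4=\beta$. Let $H=H_\Gamma$, let $\epsilon$ be as in Theorem \ref{t:tool}, and define
\begin{gather*}
S=\sum_iX_i,\qquad Q=\|S\|^2,\qquad Q^*=Q_n^*/\sigma_n,\qquad \hat\Gamma=\sum_iX_iX_i^T,\\
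D_i=X_iX_i^T-\Gamma_i,\qquad D=\sum_iD_i,\qquad \hat\beta=\sum_i\|X_i\|^4,\qquad \ell_0=\sum_iE\psi(\|X_i\|^2).
\end{gather*}
We have $(\tr\Gamma)^2\le n\beta$ and $1\le\|\Gamma\|_{\op}\tr\Gamma\le\tr\Gamma$. Together with independence, this gives
\begin{equation}\label{eq:basic}
E\|D\|_F^2\le\beta,\qquad E(\tr D)^2\le\beta,\qquad EJ(D)^2\precsim\epsilon\beta,\qquad \frac1n\le\frac{EQ}{n}\le\epsilon\beta .
\end{equation}

Assign the indices independently and uniformly to $k$ blocks. The expectation of the left side of \eqref{eq:blocks} is at most $\sum_i\|\Gamma_i\|_F^2$. So for each $k$ there is a nonrandom partition $I_1,\dots,I_k$ with
\begin{equation}\label{eq:blocks}
\sum_{l=1}^k\Big\|\sum_{i\in I_l}\Gamma_i-\frac{\Gamma}{k}\Big\|_F^2\le\sum_iE\|X_i\|^4 .
\end{equation}
Fix such a partition with $k=3$. For a nonnegative function $R$ of the data, let
\[
\cN(R)=\inf E[R_1+R_2+R_3].
\]
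The infimum is over all bounds $R\le R_1+R_2+R_3$ in which $R_l\ge0$ is a function of $(X_i)_{i\notin I_l}$. The functional $\cN$ is monotone, subadditive and homogeneous, and $\cN(R)\ge ER$. Equality holds if $R$ is a sum of nonnegative functions of single observations. If $\xi_i$ is a centered function of $X_i$ and $p\ge1$, then for any seminorm
\begin{equation}\label{eq:split}
\cN\Big(\Big\|\sum_i\xi_i\Big\|^p\Big)\le3^pE\Big\|\sum_i\xi_i\Big\|^p .
\end{equation}
To see this, split the sum into the three blocks and apply Jensen's inequality.

The next lemma bounds the probability of a window of random width. Handling a nonlinear remainder through such a bound follows the concentration approach of \citet{CS}.

\begin{lemma}\label{l:window}
Let $T=\sum_{i\ne j}\ip{X_i}{X_j}+\sum_ib_i$, where $b_i$ is any real function of $X_i$. Then, for every nonnegative function $R$ of the data,
\[
\sup_xP(|T-x|\le R)\precsim\epsilon\beta+\cN(R).
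\]
\end{lemma}

Fix $\tau\in(0,1]$, $\eta\in(0,\eta_0]$ and a number $v$ with $|v|\precsim\beta$. Here $\eta_0$ is a small constant. No constant below depends on $\eta$, and only those written $C_\tau$ depend on $\tau$. Let
\[
\cE=\{\|D\|_F^2+\hat\beta+Q/n\le\eta\},\qquad F^\circ(x)=P^*(Q^*-\tr\hat\Gamma\le x).
\]

\medskip
\textsc{Step 1: the bootstrap law.} Given the data, $Q^*$ has the law of $\|\sum_iX_i^*\|^2$ for independent centered $X_i^*$. In case (W), $X_i^*=\omega_iX_i$. In case (E), the $X_i^*$ are uniform draws from $X_1-S/n,\dots,X_n-S/n$.

Apply Theorem \ref{t:tool} conditionally, with $b_i^*=\|X_i^*\|^2-E^*\|X_i^*\|^2$, and mark its quantities with a star. Then $T^*=Q^*-\tr\Gamma^*$, and we may take $\beta^*=C\hat\beta$. The matrix $\hat\Gamma-\Gamma^*$ equals $0$ or $SS^T/n$, so its trace and Frobenius norm are at most $Q/n$. On $\cE$ we have $\|\Gamma^*\|_F\le2$, $\Lambda(\Gamma^*)\ge\kappa/2$ and $\epsilon^*\precsim\epsilon+\eta^{1/16}$.

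Use Lemma \ref{l:gauss}(b) to replace $H_{\Gamma^*}$ by $H_{\hat\Gamma}$ and $H''_{\Gamma^*}$ by $H''$. Then expand $H_{\hat\Gamma}$ by part (c). On $\cE$ this yields
\begin{equation}\label{eq:Fcirc}
\Big\|F^\circ-H-L_D-\frac v2H''\Big\|_\infty\le R,
\end{equation}
where
\begin{align*}
R={}&\tau\hat\beta+C_\tau\big\{(\epsilon+\eta^{1/16})(\hat\beta+\|D\|_F^2)+\ell^*\big\}\\
&+C\big\{Q/n+J(D)^2+\big|\gamma^*+2\|D\|_F^2-v\big|\big\}.
\end{align*}

\medskip
\textsc{Step 2: the critical value.} Let $H(q)=\alpha$, so that $H'(q)\asymp1$ by Lemma \ref{l:gauss}(a). Let $q^\circ$ be the $\alpha$-quantile of $F^\circ$, and set
\[
\tilde q=q-\frac{L_D(q)+vH''(q)/2}{H'(q)},\qquad Y=C_1\big(R+J(D)^2+\beta^2\big).
\]
Note that $|\tilde q-q|\precsim J(D)+\beta$. Taylor's formula at $q$ and \eqref{eq:Fcirc} show that on $\cE$
\[
|F^\circ(\tilde q\pm Y)-\alpha\mp H'(q)Y|\le R+C\big(J(D)^2+\beta^2+Y^2\big).
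\]
Choose $C_1$ large and $c_1$ small. Then the right side is less than $H'(q)Y$ whenever $Y\le c_1$. Hence $|q^\circ-\tilde q|\le Y$ on $\cE\cap\{Y\le c_1\}$.

\medskip
\textsc{Step 3: the level.} Put $U=Q-\tr\hat\Gamma=\sum_{i\ne j}\ip{X_i}{X_j}$. The event $\{Q_n\le t_n^*(\alpha)\}$ equals $\{U\le q^\circ\}$. Moreover $U-\tilde q=T-x_0$, where
\[
T=U+\sum_ib_i,\qquad b_i=\frac{L_{D_i}(q)}{H'(q)},\qquad x_0=q-\frac{vH''(q)}{2H'(q)} .
\]
By Step 2, Markov's inequality, Lemma \ref{l:window}, \eqref{eq:basic} and \eqref{eq:split},
\begin{align*}
|P(U\le q^\circ)-P(T\le x_0)|&\le P(\cE^c)+P(Y>c_1)+P(|T-x_0|\le Y)\\
&\precsim P(\cE^c)+\cN(R)+\epsilon\beta .
\end{align*}
The $b_i$ are centered, and $|b_i|\precsim\|\Gamma\|_{\op}(\|X_i\|^2+E\|X_i\|^2)$ by Lemma \ref{l:gauss}(c). So Theorem \ref{t:tool} applies to $T$ with $C\beta$ in place of $\beta$, with $\ell\precsim\ell_0$, and with $|\gamma|\precsim\epsilon\beta+\sum_i\|\Gamma_i\|_F^2$. Also $H(x_0)=\alpha-vH''(q)/2+O(\beta^2)$. Therefore
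\begin{multline}\label{eq:master}
\Big|P(Q_n\le t_n^*(\alpha))-\alpha+\frac v2H''(q)\Big|\\
\precsim P(\cE^c)+\cN(R)+\sum_i\|\Gamma_i\|_F^2+\tau\beta+C_\tau(\epsilon\beta+\ell_0).
\end{multline}

\medskip
\textsc{Step 4: proof of Theorem \ref{t:bound}.} Take $\tau=1$, $\eta=\eta_0$ and $v=0$. Since $\ell^*+|\gamma^*|\precsim\hat\beta$, we have $R\precsim\hat\beta+\|D\|_F^2+Q/n$. By \eqref{eq:basic} and \eqref{eq:split}, $\cN(R)+P(\cE^c)\precsim\beta$. The other terms in \eqref{eq:master} are also $O(\beta)$, which proves (ii).

For (i), \eqref{eq:Fcirc} shows that on $\cE$
\[
\sup_x|P^*(Q^*\le x)-H(x-\tr\Gamma)|\precsim R+\|D\|_F+|\tr D| .
\]
The right side has mean $O(\sqrt\beta)$. Theorem \ref{t:tool} with $b_i=\|X_i\|^2-E\|X_i\|^2$ gives $P(Q\le x)=H(x-\tr\Gamma)+O(\beta)$, and (i) follows.

Now let $d\le12$ and $\lambda_d\ge\kappa\lambda_1$. The eigenvalues of $\Gamma$ are of order one, and on $\cE$ so are those of $\Gamma^*$. \citet{Bentkus} bounds the Gaussian approximation error over convex sets by $Cd^{1/4}\sum_iE\|\Gamma^{-1/2}X_i\|^3$. By the Cauchy--Schwarz inequality this is $O(\beta^{1/2})$ for the data and $O(\hat\beta^{1/2})$ for the bootstrap. By Pinsker's inequality, the total variation distance between $N(0,\Gamma^*)$ and $N(0,\Gamma)$ is $O(\|D\|_F+Q/n)$. Taking expectations gives (i) in this case too.

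\medskip
\textsc{Step 5: proof of Theorem \ref{t:exact}.} Here $\epsilon\to0$, and Assumption \ref{a:data} eventually holds with $\kappa=1/2$. Take $v=v_n$. By \eqref{eq:basic} and \eqref{eq:split}, the quantities $\sum_i\|\Gamma_i\|_F^2=1/n$, $\cN(Q/n)$ and $\cN(J(D)^2)$ are $o(\beta)$. We claim that
\begin{equation}\label{eq:claims}
\ell_0+\cN(\ell^*)+\cN(|\hat\beta-\beta|)+\cN\big(\big|\|D\|_F^2-\beta\big|\big)+\cN(|\gamma^*+2\beta-v_n|)=o(\beta).
\end{equation}
Write $\xi_i=n\|X_i\|^4/\beta$. These variables have mean one and are uniformly integrable.

\emph{The terms $\ell_0$ and $\ell^*$.} Let $w=2\omega_1^2+1$ in case (W), and $w=1$ in case (E). Then $\ell^*\precsim\sum_iE^*\psi(w\|X_i\|^2)$; in case (E) this follows from Jensen's inequality. Thus
\[
\ell_0+\cN(\ell^*)\precsim\beta\,E\big[w^2\xi_1\min\{1,w\|X_1\|^2\}\big].
\]
This is $o(\beta)$, because $w^2\xi_1$ is uniformly integrable and $\|X_1\|\to0$ in probability.

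\emph{The term $\hat\beta$.} The law of large numbers for uniformly integrable arrays gives $E|\hat\beta-\beta|=o(\beta)$. Now use \eqref{eq:split}.

\emph{The term $\|D\|_F^2$.} We have $\|D_i\|_F^2=\|X_i\|^4-2X_i^T\Gamma X_i/n+n^{-2}$, so
\[
\cN\Big(\Big|\sum_i\|D_i\|_F^2-\hat\beta\Big|\Big)\le3/n .
\]
Split $\sum_{i\ne j}\tr(D_iD_j)$ into six pieces according to the blocks containing $i$ and $j$. Each piece ignores a block. Its terms, for distinct unordered pairs, are orthogonal, and $\tr(D_1D_2)$ is the doubly centered version of $\ip{X_1}{X_2}^2$. So each piece has $L^2$ norm at most $2\beta(E\zeta^2)^{1/2}$, where $\zeta=n\ip{X_1}{X_2}^2/\beta$. Now $E\zeta=1/(n\beta)\to0$, and $\zeta^2\le\xi_1\xi_2$ is uniformly integrable. Hence $E\zeta^2\to0$.

\emph{The term $\gamma^*$.} In case (W), $\gamma^*=(E\omega_1^4-3)\hat\beta$, and the claim follows from that for $\hat\beta$. In case (E),
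\[
\gamma^*=\sum_i\|X_i-S/n\|^4-\frac{(\tr\Gamma+\tr D-Q/n)^2}{n}-\frac{2\|\Gamma^*\|_F^2}{n}.
\]
For $r\in(0,1]$ and $p\in\{2,4\}$ we have $|\|x+y\|^p-\|x\|^p|\le r\|x\|^p+C_r\|y\|^p$. Consequently
\[
\Big|\gamma^*-\hat\beta+\frac{(\tr\Gamma)^2}{n}\Big|\le r(\hat\beta+\beta)+C_r\Big\{\frac{Q^2}{n^3}+\frac{(\tr D)^2+1+\|D\|_F^2}{n}\Big\}.
\]
Since $EQ^2\le3(\tr\Gamma)^2+\beta\le4n\beta$, the value of $\cN$ on the right side is at most $2r\beta+o(\beta)$. As $r$ is arbitrary, \eqref{eq:claims} is proved.

By \eqref{eq:claims}, $\|D\|_F^2+\hat\beta+Q/n-2\beta$ has $L^1$ norm $o(\beta)$. So $P(\cE^c)=o(\beta)$ for fixed $\eta$. The right side of \eqref{eq:master}, divided by $\beta$, therefore has upper limit at most $C\tau+C_\tau\eta^{1/16}$. Let $\eta\to0$ and then $\tau\to0$ to obtain
\[
P(Q_n\le t_n^*(\alpha))=\alpha-\frac{v_n}2H''(q)+o(\beta).
\]
Because $\|\Gamma\|_{\op}\to0$, we have $g_\Gamma(t)\to e^{-t^2}$. By Lemma \ref{l:gauss}(a) and dominated convergence, $H$ and $H''$ converge uniformly to their $N(0,2)$ counterparts. Thus $H''(q)\to-z_\alpha\Phi'(z_\alpha)/2$, which gives the bootstrap expansion.

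For the Gaussian critical value, apply Theorem \ref{t:tool} at $x=q$ with $b_i=\|X_i\|^2-E\|X_i\|^2$. Then $T=Q-\tr\Gamma$, $\gamma=n\Var(\|X_1\|^2)-2/n$ and $\ell\precsim\ell_0=o(\beta)$. This gives the last assertion. \qed

\section{Discussion}\label{sec:disc}

\textbf{Choice of Weights.} The factor $E\omega_1^4-1$ equals $0$ for Rademacher weights, $4/5$ for uniform weights and $2$ for Gaussian weights. In the setting of Theorem \ref{t:exact}, every choice except the first is eventually conservative for $\alpha>1/2$. The skewness of the weights and of the data does not enter the leading term.

\citet[Section 7]{Pouzo} observes that matching the Gaussian fourth moment removes a term from his comparison with $N(0,n^{-1}\sum_iZ_iZ_i^T)$. Theorem \ref{t:exact} shows that this matching does not optimize the level, since the squared norm under that Gaussian law is itself too dispersed.

The theorem also compares the bootstrap with the Gaussian critical value based on the true covariance. If $E\omega_1^4\ge2$, or for Efron's bootstrap, the leading error of the bootstrap is at least as large in absolute value. With Rademacher weights, the bootstrap error is of strictly smaller order whenever $\Var(\|Z_1\|^2)\asymp E\|Z_1\|^4$ and $\alpha\neq1/2$. No symmetry of the data is needed.

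\medskip
\textbf{Scope of the Results.} The number 13 in Assumption \ref{a:data} comes from Lemma \ref{l:low}, and we do not claim that it is optimal. The constant in Theorem \ref{t:bound}(ii) is not shown to be uniform as $\alpha$ tends to 0 or 1. Statistics with an estimated parameter or weighting matrix have further remainder terms, which we do not study.

\appendix

\section{Proof of Theorem \ref{t:tool}}\label{app:A}

We use three standard inequalities. The first is Rosenthal's inequality for independent centered vectors in a Hilbert space \citep{Pinelis}: for $p\ge2$,
\[
E\Big\|\sum_i\xi_i\Big\|^p\le C_p\Big\{\Big(\sum_iE\|\xi_i\|^2\Big)^{p/2}+\sum_iE\|\xi_i\|^p\Big\}.
\]
The other two are due to Esseen \citep[Chapters III and V]{Petrov}. Let $Y$ have characteristic function $f$. Let $F$ be differentiable and of bounded variation, with $F(-\infty)=0$, $F(\infty)=1$ and Fourier--Stieltjes transform $\tilde f$. For $\delta>0$ and $y\ge0$,
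\begin{align}
\sup_xP(|Y-x|\le y)&\precsim(y+\delta)\int_{|t|\le1/\delta}|f(t)|\,dt,\label{eq:E1}\\
\sup_x|P(Y\le x)-F(x)|&\precsim\int_{|t|\le1/\delta}\frac{|f(t)-\tilde f(t)|}{|t|}\,dt+\delta\|F'\|_\infty.\label{eq:E2}
\end{align}

In the lemmas below, $\beta>0$ is smaller than a suitable constant, $\beta^{1/16}\le\epsilon\le1$, and
\[
\delta=\epsilon\beta,\qquad M(t)=|t|^{-1}+\delta|t|\ge2\sqrt\delta .
\]

\subsection{Large frequencies}

The symmetrization in the next proof goes back to \citet{G79}. The reduction to random signs, the product inequality and its use on level sets are ideas of \citet{BG97}. We need these tools up to frequency $1/\delta$, which can be much larger than $1/\beta$.

\begin{lemma}\label{l:signs}
Let $z_1,\dots,z_n\in\R^d$ be such that $\Gamma=\sum_iz_iz_i^T$ is regular and
\begin{equation}\label{eq:z}
\sum_i\|z_i\|^4\precsim\delta^{1/2},\qquad\sum_i(z_i^T\Gamma z_i)^2\precsim\delta,\qquad\sum_{i,j}\ip{z_i}{z_j}^4\precsim\delta^2 .
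\end{equation}
For independent Rademacher signs $\zeta_i$, let
\[
\phi(t)=\sup_{c\in\R^n}\Big|E\exp\Big(\ii t\Big\|\sum_i\zeta_iz_i\Big\|^2+\ii\sum_ic_i\zeta_i\Big)\Big|.
\]
Then $\phi(t)\precsim M(t)^{13/2}$ and $\phi(t)\phi(t')\precsim M(t-t')^{13/2}$.
\end{lemma}

\begin{proof}
Write $\Gamma_I=\sum_{i\in I}z_iz_i^T$, and let $\zeta'$ be an independent copy of $\zeta$.

\textsc{Step 1: symmetrization.} A random partition shows that the indices can be split into sets $A$ and $B$ with $\|\Gamma_A-\Gamma_B\|_F^2\le\sum_i\|z_i\|^4\precsim\delta^{1/2}$. In particular $\Gamma_A$ is regular. Let $W=\sum_{i\in A}(\zeta_i-\zeta_i')z_i$, and write $[x]$ for the distance from $x$ to $\pi\mathbb Z$. Apply the Cauchy--Schwarz inequality in the signs of $B$, expand the square, and integrate those signs first. This gives
\[
\phi(t)^2\le E\prod_{j\in B}|\cos(2t\ip{W}{z_j})|\le Ee^{-\Delta(W)^2/2},\qquad\Delta(W)^2=\sum_{j\in B}[2t\ip W{z_j}]^2 .
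\]
So the first assertion follows once we show that
\begin{equation}\label{eq:small}
P(\Delta(W)\le r)\precsim(rM(t))^{13}\qquad\text{for all }r\ge1 .
\end{equation}

\textsc{Step 2: thirteen random directions.} For $a=1,\dots,13$ let $Y_a=\sum_{j\in B}\rho_{aj}z_j$. The $\rho_{aj}$ are i.i.d., independent of the signs, equal to $\pm1$ with probability $\delta/2$ each, and zero otherwise. Put $v_i=(\ip{z_i}{Y_a})_{a\le13}$. We claim that, for suitable constants, the event
\[
\mathcal A=\Big\{\sum_{i\in A}v_iv_i^T\succeq c\delta I_{13},\quad\sum_{i\in A}\|v_i\|^4\le C\delta^3\Big\}
\]
has probability at least a constant $p>0$.

The matrix $\delta^{-1}\sum_{i\in A}v_iv_i^T$ is the Gram matrix of the independent vectors $y_a=\delta^{-1/2}\Gamma_A^{1/2}Y_a$. If $\Pi$ is an orthogonal projection of corank at most 12, then
\[
E\|\Pi y_a\|^2=\tr(\Gamma_A^{1/2}\Pi\Gamma_A^{1/2}\Gamma_B)\ge\Lambda(\Gamma_A)^2-\|\Gamma_A\|_F\|\Gamma_A-\Gamma_B\|_F\ge c .
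\]
Rosenthal's inequality and \eqref{eq:z} give
\begin{align*}
E\|y_a\|^4&\precsim(\tr\Gamma_A\Gamma_B)^2+\delta^{-1}\sum_j(z_j^T\Gamma z_j)^2\precsim1,\\
E\sum_{i\in A}\|v_i\|^4&\precsim\delta^2\sum_i(z_i^T\Gamma z_i)^2+\delta\sum_{i,j}\ip{z_i}{z_j}^4\precsim\delta^3 .
\end{align*}
Apply the Paley--Zygmund inequality successively to the squared distance from $y_a$ to the span of its predecessors. With probability at least a constant $2p$, all these distances, and hence the Gram determinant, are bounded below. By Markov's inequality, outside an event of probability $p$ the Gram matrix has bounded trace and $\sum_{i\in A}\|v_i\|^4\le C\delta^3$. This proves the claim.

\textsc{Step 3: proof of \eqref{eq:small}.} Let $\theta_a=2t\ip W{Y_a}$. Reducing each $2t\ip W{z_j}$ modulo $\pi$ shows that $E([\theta_a]^2\mid W)\le\delta\Delta(W)^2$. Hence, given any $W$ with $\Delta(W)\le r$, the event $\mathcal A\cap\{\max_a[\theta_a]\le C_2r\sqrt\delta\}$ has probability at least $p/2$, for a constant $C_2$. By Fubini's theorem it suffices to bound $P(\max_a[\theta_a]\le C_2r\sqrt\delta)$ with $(Y_a)$ fixed in $\mathcal A$.

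Let $K=\lfloor c_2/(r\sqrt\delta+\delta|t|)\rfloor$, with $c_2$ small. If $K=0$, then $rM(t)$ is bounded below and \eqref{eq:small} is trivial. Otherwise take $k\in\mathbb Z^{13}$ with $\max_a|k_a|<K$. Since $\cos^2x\le\exp(-x^2+x^4/3)$,
\[
Ee^{2\ii\ip k\theta}=\prod_{i\in A}\cos^2(4t\ip k{v_i})\le\exp(-ct^2\delta\|k\|^2+Ct^4\delta^3\|k\|^4)\le\exp(-ct^2\delta\|k\|^2/2).
\]
The Fej\'er kernel $K^{-1}\sum_{|j|<K}(1-|j|/K)e^{2\ii jx}$ is nonnegative, and it is at least $1/2$ when $[x]\le1/K$. Multiply these kernels over the 13 coordinates and take expectations. We find
\[
P\big(\max_a[\theta_a]\le C_2r\sqrt\delta\big)\precsim K^{-13}\Big(1+\frac1{|t|\sqrt\delta}\Big)^{13}\precsim(rM(t))^{13}.
\]

\textsc{Step 4: the product inequality.} Let $I=\{i:\zeta_i=\zeta_i'\}$, $U=\sum_{i\in I}\zeta_iz_i$ and $V=\sum_{i\notin I}\zeta_iz_i$. Multiply the expectation defining $\phi(t)$, written with $\zeta$, by the conjugate of the one defining $\phi(t')$, written with $\zeta'$. The phase is $t\|U+V\|^2-t'\|U-V\|^2$ plus linear terms. Given $I$ and the signs outside $I$, it equals $(t-t')\|U\|^2$ plus an affine function of the independent signs in $I$.

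Conditions \eqref{eq:z} pass to subfamilies. The set $I$ is uniformly distributed, so Rosenthal's inequality gives $E\|\Gamma_I-\Gamma/2\|_F^{13}\precsim\delta^{13/4}$. Thus $\Lambda(\Gamma_I)\ge\Lambda(\Gamma)/4$ outside an event of probability $O(\delta^{13/4})$, and $\delta^{13/4}\le M(t-t')^{13/2}$. Apply the first assertion to $(z_i)_{i\in I}$.
\end{proof}

\begin{lemma}\label{l:high}
Let $X_1,\dots,X_n$ be independent and centered. Suppose that $\Gamma=\sum_iE[X_iX_i^T]$ is regular, $\|\Gamma\|_{\op}\precsim\epsilon^2$ and $\sum_iE\|X_i\|^4\precsim\beta$. There is an even function $\bar\phi$ such that
\[
\Big|E\exp\Big(\ii t\Big\|\sum_iX_i\Big\|^2+\ii\sum_ic_i\Big)\Big|\le\bar\phi(t)
\]
for all real random variables $c_i$ for which the pairs $(X_i,c_i)$ are independent. It satisfies $\bar\phi(t)\precsim(1+|t|)^{-13/2}$ for $|t|\le\delta^{-1/2}$, and
\[
\int_0^{1/\delta}\bar\phi(t)\,dt\precsim1,\qquad\int_{\delta^{-1/2}}^{1/\delta}\bar\phi(t)\,\frac{dt}t\precsim\delta .
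\]
\end{lemma}

\begin{proof}
Take independent copies $(X_i',c_i')$, and let a sign $\zeta_i$ select one of the two pairs. This preserves the law. The selected vector is $(X_i+X_i')/2+\zeta_i(X_i-X_i')/2$, and the selected scalar is affine in $\zeta_i$.

Let $z_i=(X_i-X_i')/2$ if this vector has squared norm at most $K\beta$, and let $z_i=0$ otherwise. Condition on both samples and on the signs of the discarded indices. This shows that we may take $\bar\phi=E\phi$, where $\phi$ is built from the $z_i$ as in Lemma \ref{l:signs}.

Let $\tilde\Gamma=\sum_iz_iz_i^T$. Then $E\tilde\Gamma\preceq\Gamma/2$ and $\|E\tilde\Gamma-\Gamma/2\|_F\precsim1/K$. Fix the constant $K$ so that $E\tilde\Gamma$ is regular. Rosenthal's inequality gives
\[
E\|\tilde\Gamma-E\tilde\Gamma\|_F^{16}\precsim\beta^8,\qquad E\Big|\sum_i(\|z_i\|^4-E\|z_i\|^4)\Big|^{16}\precsim\beta^{24}.
\]
So, outside an event of probability $O(\beta^4)$, we have $\|\tilde\Gamma-E\tilde\Gamma\|_F\le\beta^{1/4}$ and $\sum_i\|z_i\|^4\precsim\beta$. Since $\beta^4\le\delta^{13/4}$, the contribution of the exceptional event is within all three bounds.

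Off that event $\tilde\Gamma$ is regular, $\|\tilde\Gamma\|_{\op}\precsim\epsilon^2$, and
\[
\sum_i(z_i^T\tilde\Gamma z_i)^2\precsim\epsilon^4\beta,\qquad
\sum_{i,j}\ip{z_i}{z_j}^4\le K\beta\sum_i\|z_i\|^2z_i^T\tilde\Gamma z_i\precsim\delta^2 .
\]
Thus Lemma \ref{l:signs} applies, and it gives the pointwise bound.

Suppose that $\phi(t)\ge r$ and $\phi(t')\ge r$, where $0<r\le1$. The product inequality gives $M(t-t')\ge2s$ with $s=cr^{4/13}$. Hence $|t-t'|\le1/s$ or $|t-t'|\ge s/\delta$. A half-open interval of length $s/\delta$ therefore meets $\{\phi\ge r\}$ in a set of measure at most $1/s$. It follows that $\{\phi\ge r\}\cap[0,1/\delta]$ has measure $O(r^{-8/13})$. Integrating over $r$ gives
\[
\int_0^{1/\delta}\phi(t)^{11/13}\,dt\precsim1 .
\]
Finally $\phi\le1$, and $\phi(t)^{2/13}\precsim\delta t$ for $t\ge\delta^{-1/2}$. Both integral bounds follow on taking expectations.
\end{proof}

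\subsection{Small frequencies}

In this subsection the pairs $(X_i,b_i)$ are independent and centered. In the notation of Theorem \ref{t:tool}, we assume that
\begin{equation}\label{eq:bdd}
\Gamma\text{ is regular},\qquad\|\Gamma\|_{\op}\precsim\epsilon^2,\qquad\sum_iEu_i^2\precsim\beta,\qquad u_i\precsim1\ \text{a.s.}
\end{equation}
The \emph{Gaussian array} consists of the pairs $(G_i,\|G_i\|^2-\tr\Gamma_i)$, with independent $G_i\sim N(0,\Gamma_i)$. For both arrays, $\sum_iEu_i^p\precsim\beta$ for each fixed $p\ge2$. For $s\in[0,1]$ let
\[
f_s(t)=E\exp\Big(\ii t\sum_{i\ne j}\ip{X_i}{X_j}+\ii ts\sum_ib_i\Big),
\]
and define $f_s^G$ in the same way from the Gaussian array. Note that $f_1^G=g_\Gamma$.

\begin{lemma}\label{l:low}
Under \eqref{eq:bdd}, for $|t|\le\delta^{-1/2}$,
\[
|f_s(t)-f_s^G(t)|\precsim(\epsilon+s)\beta\,t^2(1+|t|)^{-5/2}.
\]
\end{lemma}

\begin{proof}
Absorb $s$ into the scalar components. Their second moments then sum to $O(s^2\beta)$ in both arrays.

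\textsc{Step 1: two Lindeberg replacements.} Telescoping over $i$, and then over $j<i$, writes $f_s-f_s^G$ as a sum of terms of two kinds. For each $i$ there is a single difference, original minus Gaussian at place $i$, with all other places Gaussian. For each $j<i$ there is a double difference at places $i$ and $j$, with each other place of a fixed type.

Let $(x,b)$ and $(x',b')$ be the pairs at places $i$ and $j$, of either type. For a single difference set $(x',b')=0$. Let $W$ be the sum of the vectors at the other places, and $T_0$ the statistic formed from those places. Inserting $(\lambda x,\lambda^2b)$ and $(\mu x',\mu^2b')$ adds to $T_0$ the amount
\[
p(\lambda,\mu)=2\lambda a+\lambda^2b+2\mu a'+\mu^2b'+2\lambda\mu h,
\]
where $a=\ip Wx$, $a'=\ip W{x'}$ and $h=\ip x{x'}$.

The derivatives of $Ee^{\ii t(T_0+p)}$ of order at most two in $\lambda$, at $\lambda=0$, do not depend on the type at place $i$. The same holds for $\mu$ and $j$. In a single difference the expectation is also even in $\lambda$, because $(W,T_0)$ and $(-W,T_0)$ have the same law. By Taylor's formula it is enough to bound, for $\lambda,\mu\in[0,1]$ and each choice of types,
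\[
E\,\partial_\lambda^4e^{\ii t(T_0+p)}\quad\text{(single)},\qquad E\,\partial_\lambda^3\partial_\mu^3e^{\ii t(T_0+p)}\quad\text{(double)}.
\]
Each derivative is $e^{\ii t(T_0+p)}$ times a linear combination, with bounded coefficients, of terms $t^\nu a^kb^l(a')^{k'}(b')^{l'}h^m$. Here $\nu=k+l+k'+l'+m$ lies between 2 and 6. In the single case $\nu\le4$ and $k+2l\ge4$. In the double case $k+2l+m\ge3$ and $k'+2l'+m\ge3$.

\textsc{Step 2: decay in $t$.} Take seven blocks as in \eqref{eq:blocks}, and write $W=W_1+\dots+W_7$ accordingly. Each block still has regular covariance after $i$ and $j$ are removed. Expand the powers of $a$ and $a'$ over the blocks. Every resulting monomial omits some block $r$. Given everything outside that block, $T_0+p$ is $\|W_r\|^2$ plus a sum of functions of single pairs. Integrating over this block first gains a factor $C(1+|t|)^{-13/2}$, by Lemma \ref{l:high}.

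Let $A=\sum_r|\ip{W_r}x|$ and $A'=\sum_r|\ip{W_r}{x'}|$. It remains to show that the expectations of
\begin{equation}\label{eq:mono}
A^k|b|^l(A')^{k'}|b'|^{l'}|h|^m
\end{equation}
sum to $O((\epsilon+s)\beta)$.

\textsc{Step 3: moments.} Put $B=A+|b|$ and $V=A^2+|b|$, define $B'$ and $V'$ likewise, and let $N=1+B+B'+|h|$. In the single case \eqref{eq:mono} is divisible by $A^4$, $A^2|b|$ or $b^2$, so it is at most $N^2V^2$. In the double case it is at most
\begin{equation}\label{eq:dom}
N^3\big\{(BB'+|h|)VV'+|h|^3\big\}.
\end{equation}
Indeed, if $m=0$, then $A^k|b|^l$ is divisible by $A^3$, $A|b|$ or $b^2$, each at most $BV$. If $m=1$, it is divisible by $A^2$ or $|b|$, each at most $V$. If $m=2$, it is divisible by $A$ or $|b|$, each at most $(NV)^{1/2}$, and we use $h^2(VV')^{1/2}\le|h|VV'+|h|^3$. The primed factors are treated alike, and the case $m\ge3$ is immediate.

Let $E_0$ denote expectation given $(x,b)$ and $(x',b')$. Put $u=\|x\|^2+|b|$ and $u'=\|x'\|^2+|b'|$. Rosenthal's inequality gives
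\[
E_0A^{16}\precsim(x^T\Gamma x)^8+\beta\|x\|^{16}\precsim\epsilon^{16}\|x\|^{16}.
\]
Hence $(E_0N^{16})^{1/16}\precsim(1+u)(1+u')$, and H\"older's inequality yields
\[
E_0[N^6V^2(V')^2]\precsim(1+u)^6(1+u')^6(\epsilon^4\|x\|^4+b^2)(\epsilon^4\|x'\|^4+(b')^2).
\]
In the expectation of a nonnegative polynomial of bounded degree in $(x,b)$, a fixed power of $1+u$ costs only a constant factor. For an original pair this holds because $u$ is bounded. For a Gaussian pair it follows from the Cauchy--Schwarz inequality and the equivalence of moments of Gaussian polynomials. Therefore
\begin{equation}\label{eq:m1}
\sum_iE[N^2V^2]\precsim(\epsilon+s)\beta,\qquad\sum_{j<i}E[N^6V^2(V')^2]\precsim(\epsilon+s)^2\beta^2 .
\end{equation}
The first bound settles the single differences. In the same way, since $|h|\le\|x\|^2+\|x'\|^2$,
\[
\sum_{j<i}E[N^3|h|^3]\precsim\sum_{j<i}E[h^2(\|x\|^2+\|x'\|^2)]\precsim\|\Gamma\|_{\op}\beta\precsim\epsilon\beta .
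\]

Next, $\sum_{j<i}Eh^2\le\|\Gamma\|_F^2$ and $E_0A^2\precsim x^T\Gamma x$. Expanding the mixed fourth moment gives
\[
E_0[A^2(A')^2]\precsim(x^T\Gamma x)((x')^T\Gamma x')+\sum_yE_0[\ip yx^2\ip y{x'}^2],
\]
where $y$ runs over independent copies of all the $X_k$ and $G_k$. We have $\sum_iE[x^T\Gamma x]=\|\Gamma\|_F^2$ and $\sum_yE(y^T\Gamma y)^2\precsim\beta$. It follows that $\sum_{j<i}E(BB'+|h|)^2\precsim1$. By the Cauchy--Schwarz inequality and \eqref{eq:m1}, the expectations of the first term in \eqref{eq:dom} sum to $O((\epsilon+s)\beta)$.
\end{proof}

The next lemma shows that the additive part acts like independent Gaussian noise.

\begin{lemma}\label{l:diag}
Under \eqref{eq:bdd}, for $|t|\le t_0$,
\[
\Big|f_1(t)-\exp\Big(-\frac{t^2}2\sum_iEb_i^2\Big)f_0(t)\Big|\le C(t_0)\Big(\epsilon\beta+\sum_iE|b_i|^3\Big).
\]
The same holds for the Gaussian array.
\end{lemma}

\begin{proof}
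We do not use the bound $u_i\precsim1$, so the proof covers both arrays. Constants may depend on $t_0$. Let $\beta_i=Eu_i^2$, $S=\sum_iX_i$ and $a_i=\ip{X_i}{S-X_i}$. Let $V$ be the exponential whose mean is $f_s(t)$. Write $V=V_ie^{\ii t(2a_i+sb_i)}$, where $V_i$ is independent of $(X_i,b_i)$.

We have $E(a_i^2\mid X_i,b_i)\le X_i^T\Gamma X_i\precsim\epsilon^2u_i$. The numbers $e_i=(E|V-V_i|^2)^{1/2}$ satisfy $e_i^2\precsim\tr(\Gamma\Gamma_i)+Eb_i^2$. Thus $\sum_ie_i^2\precsim1$ and $e_i\precsim\beta_i^{1/4}\precsim\epsilon$. Put $w=E[VS]\in\mathbb C^d$. Since $E[V_iX_i]=0$, every $y\in\R^d$ satisfies
\begin{equation}\label{eq:swap}
\big|E[V_i\ip y{S-X_i}]-y^Tw\big|=\big|E[(V_i-V)\ip yS]\big|\precsim\epsilon e_i\|y\|.
\end{equation}

We first bound $w$. Let $\|y\|=1$, and insert $V=V_i(1+2\ii ta_i)+O(a_i^2+|b_i|)$ into $y^Tw=\sum_iE[V\ip y{X_i}]$. Applying \eqref{eq:swap} to $\Gamma_iy$ gives
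\[
|y^T(I-2\ii t\Gamma)w|\precsim\sum_ie_i\beta_i^{1/2}+\sum_iE[|\ip y{X_i}|u_i]\precsim\beta^{1/2}.
\]
As $\|(I-2\ii t\Gamma)^{-1}\|_{\op}\le1$, we get $\|w\|\precsim\beta^{1/2}$.

Next let $\mu_i=E[b_iX_i]$. Then $\|\mu_i\|\le\beta_i^{3/4}$, and $\|\sum_i\mu_i\|\precsim\epsilon\beta^{1/2}$ by the Cauchy--Schwarz inequality. From $V=V_i(1+\ii t(2a_i+sb_i))+O(a_i^2+b_i^2)$ and \eqref{eq:swap},
\[
E[Vb_i]=2\ii t\,\mu_i^Tw+\ii ts\,(Eb_i^2)f_s(t)+O(\epsilon\beta_i+E|b_i|^3).
\]
Summing over $i$ gives
\[
\partial_sf_s(t)=\ii t\sum_iE[Vb_i]=-t^2s\Big(\sum_iEb_i^2\Big)f_s(t)+O\Big(\epsilon\beta+\sum_iE|b_i|^3\Big).
\]
Integrate this linear equation over $s\in[0,1]$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{t:tool}]
If $\beta$ is bounded below, the claim is trivial by Lemma \ref{l:gauss}(a). So let $\beta$ be small.

\textsc{Step 1: bounded summands.} Assume \eqref{eq:bdd} and fix $t_0\ge1$. In the Gaussian array, the second moments of the scalars sum to $2\sum_i\|\Gamma_i\|_F^2$, and their third absolute moments sum to $O(\beta^{3/2})$. Apply Lemma \ref{l:diag} to both arrays, and Lemma \ref{l:low} with $s=0$. For $|t|\le\min\{t_0,\delta^{-1/2}\}$ this gives
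\begin{equation}\label{eq:cf}
\Big|f_1(t)-\Big(1-\frac{\gamma t^2}2\Big)g_\Gamma(t)\Big|\le C(t_0)\Big(\epsilon\beta+\sum_iE|b_i|^3\Big).
\end{equation}
By Lemma \ref{l:low} with $s=1$, the left side is also $O(\beta t^2(1+|t|)^{-5/2})$ for all $|t|\le\delta^{-1/2}$.

Now apply \eqref{eq:E2} with $F=H_\Gamma+\gamma H_\Gamma''/2$. Within $|t|\le\delta^{-1/2}$, use \eqref{eq:cf} when $1/t_0\le|t|\le t_0$, and the second bound elsewhere. The range $\delta^{-1/2}\le|t|\le1/\delta$ contributes $O(\delta)$, by Lemmas \ref{l:high} and \ref{l:gauss}(a). We obtain
\begin{equation}\label{eq:final}
\sup_x|P(T\le x)-F(x)|\le C\beta t_0^{-1/2}+C(t_0)\Big(\epsilon\beta+\sum_iE|b_i|^3\Big).
\end{equation}

\textsc{Step 2: truncation.} In general let $\chi_i=1\{u_i\le1\}$ and $m_i=E[\chi_iX_i]$. Both $\sum_iE[u_i^2(1-\chi_i)]$ and $\sum_iE[u_i^3\chi_i]$ are at most $2\ell$. As the pairs are centered, each of
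\[
\sum_iP(\chi_i=0),\qquad\sum_i\|m_i\|,\qquad\sum_i|E[\chi_ib_i]|
\]
is at most $2\ell$. Define the independent centered pairs
\[
\bar X_i=\chi_iX_i-m_i,\qquad\bar b_i=\chi_ib_i-E[\chi_ib_i]+2\Big\langle\bar X_i,\sum_{j\ne i}m_j\Big\rangle,
\]
and mark their quantities with a bar. When every $\chi_i$ equals one, $T-\bar T$ is a constant of size $O(\ell)$. The last terms in the $\bar b_i$ are $O(\ell)$, and their variances sum to $O(\ell^2)$. It follows that $\bar u_i\precsim1$, $\sum_iE\bar u_i^2\precsim\beta$, $\bar\Gamma\preceq\Gamma$, and
\[
\sum_i\|\bar\Gamma_i-\Gamma_i\|_F+|\bar\gamma-\gamma|+\sum_iE|\bar b_i|^3\precsim\ell .
\]
So \eqref{eq:bdd} holds for the new pairs, and \eqref{eq:final} applies to $\bar T$. By Lemma \ref{l:gauss}(a) and (b), returning to $T$, $\Gamma$ and $\gamma$ costs $O(\ell)$. Finally choose $t_0$ so that $Ct_0^{-1/2}\le\tau$.
\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:proof}}\label{app:B}

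\begin{proof}[Proof of Lemma \ref{l:gauss}]
(a) Keeping the constant term and the products of 13 distinct eigenvalues, we get
\[
|g_\Gamma(t)|^{-4}=\prod_j(1+4t^2\lambda_j^2)\ge1+\frac{(4t^2\Lambda(\Gamma)^2)^{13}}{13!}.
\]
Fourier inversion then bounds the derivatives of $H_\Gamma$. Also $|g_\Gamma'(t)|\le2|t|\|\Gamma\|_F^2|g_\Gamma(t)|$, so $t^2g_\Gamma(t)$ and its derivative are square integrable. By Plancherel's theorem $(1+|x|)H_\Gamma'''(x)$ is square integrable, and hence $H_\Gamma'''$ is integrable.

The law $H_\Gamma$ is a shifted convolution of gamma laws, so it is self-decomposable. Every self-decomposable law is unimodal \citep{Yam}. If $\|\Gamma\|_F=1$, the law has mean 0 and variance 2. With $r=2/\sqrt a$, Chebyshev's inequality shows that $[-r,q]$ and $[q,r]$ each have mass at least $a/2$. So each contains a point where the density is at least $a/(4r)=a^{3/2}/8$. By unimodality the same bound holds at $q$.

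(b) and (c) For $s\in[0,1]$ the matrix $\Gamma(s)=\Gamma+sD$ is regular. Let $R_s=(I-2\ii t\Gamma(s))^{-1}$, so that $\|R_s\|_{\op}\le1$ and $R_s-I=2\ii tR_s\Gamma(s)$. For fixed $t$ we have $g_{\Gamma(s)}(t)=e^{k(s)}$, with $k(s)=-\frac12\tr\log(I-2\ii t\Gamma(s))-\ii t\tr\Gamma(s)$. Differentiation gives
\[
k'(s)=-2t^2\tr(R_s\Gamma(s)D),\qquad k''(s)=-2t^2\tr(R_sDR_sD).
\]
Thus $|g_{\Gamma(s)}(t)-g_\Gamma(t)|\precsim t^2(1+|t|)^{-13/2}\|D\|_F$, and (b) follows by inversion.

Define
\[
L_D(x)=\frac1{2\pi}\int e^{-\ii tx}\,\frac{-2t^2\tr(R_0\Gamma D)g_\Gamma(t)}{-\ii t}\,dt,\qquad
J(D)^2=\int\frac{|\tr(R_0\Gamma D)|^2}{1+t^2}\,dt .
\]
The bounds on $L_D$ and $L_D'$ follow from (a) and the Cauchy--Schwarz inequality. Those on $J$ follow from $\|R_0\Gamma\|_F\le\|\Gamma\|_F$ and $\|R_0\Gamma\|_{\op}\le\|\Gamma\|_{\op}$. Furthermore
\[
|k'(s)-k'(0)|\le2t^2\|D\|_F^2,\qquad\big|k''(s)+2t^2\|D\|_F^2\big|\le8|t|^3\|\Gamma(s)\|_{\op}\|D\|_F^2 .
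\]
Since $\partial_s^2e^{k}=(k''+(k')^2)e^k$, we conclude that
\begin{multline*}
\big|\partial_s^2g_{\Gamma(s)}(t)+2t^2\|D\|_F^2g_\Gamma(t)\big|\\
\precsim t^2(1+|t|)^{-9/2}\big\{|\tr(R_0\Gamma D)|^2+(\|\Gamma\|_{\op}+\|D\|_F)\|D\|_F^2\big\}.
\end{multline*}
The Fourier--Stieltjes transform of $H_\Gamma''$ is $-t^2g_\Gamma(t)$. Taylor's formula in $s$ and inversion now give (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:window}]
Let $R\le R_1+R_2+R_3$ as in the definition of $\cN$. If $|T-x|\le R$, then $|T-x|\le3R_l$ for some $l$. Condition on the observations outside $I_l$. Then $R_l$ is fixed, and $T$ is $\|\sum_{i\in I_l}X_i\|^2$ plus a sum of functions of single observations. By \eqref{eq:blocks} the block has regular covariance, and its operator norm is at most $\epsilon^2$. By Lemma \ref{l:high} and \eqref{eq:E1}, the conditional probability is $O(R_l+\epsilon\beta)$. Take expectations, sum over $l$, and take the infimum.
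\end{proof}

\section{Proof of Proposition \ref{p:lower}}\label{app:C}

We use a Gaussian scale mixture, as \citet{FK} and \citet{NSSU} do in their lower bounds for Gaussian approximation.

Let $P_p$ be the law of $\sqrt2\,BG$, where $B$ is Bernoulli with parameter $p$ and is independent of $G\sim N(0,I_d)$. Take $p$ between $p_0=1/2$ and $p_1=1/2+1/(4\sqrt n)$. Then $P_p\in\mathcal P_d$. The Kullback--Leibler divergence of $P_{p_1}^{\otimes n}$ from $P_{p_0}^{\otimes n}$ is at most $4n(p_1-p_0)^2=1/4$, so their total variation distance is below $1/2$. Let $F_p$ be the distribution function of $Q_n$ under $P_p$. By Le Cam's two-point argument, it suffices to show that
\[
\|F_{p_1}-F_{p_0}\|_\infty\ge c\min\{1,\sqrt{d/n}\}.
\]

Under $P_p$, $Q_n$ has the law of $2NV/n$, where $N\sim\mathrm{Bin}(n,p)$ and $V\sim\chi^2_d$ are independent. Let $r=K(\sqrt d+d/\sqrt n)$, and let $w(x)$ be $(x-d)/r$ truncated to $[-1,1]$. With $N'\sim\mathrm{Bin}(n-1,p)$ independent of $V$,
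\[
\frac{d}{dp}\int w\,dF_p=nE\big[w(2(N'+1)V/n)-w(2N'V/n)\big].
\]
The integrand is nonnegative. Both arguments have mean squared distance $O(d+d^2/n)$ from $d$. The Paley--Zygmund inequality gives $P(V\ge d/2)\ge1/12$. So, for a large absolute $K$, with probability at least $1/24$ we have $V\ge d/2$ and both arguments lie in $[d-r,d+r]$. The derivative is therefore at least $d/(24r)$. Since $w$ has total variation 2,
\[
2\|F_{p_1}-F_{p_0}\|_\infty\ge\frac{d}{96\,r\sqrt n}\ge\frac{\min\{1,\sqrt{d/n}\}}{192K}.
\]
This proves the proposition. \qed

\end{document}
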